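# Provably-Correct Interactive Learning over Convex Classes: Learning Costs Little More Than Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless interactive learning with real-valued outputs, where the unknown function on $n$ arms belongs to a known convex class. Existing general-purpose guarantees multiply the extended teaching dimension by the entropy of the class, a factor that is polynomially large for many nonparametric classes. We remove this factor and show that the ordinary teaching dimension governs the minimax complexity of algorithms that never err.

If every function in the class can be certified to uniform accuracy $\epsilon$ by revealing $k$ well-chosen values, then an unknown function can be learned to accuracy $2\epsilon$ with $2k(1+\ln n)$ expected queries, in $O(\log n)$ batches. For best arm identification and cumulative loss minimization, learning with additive slack $\gamma$ costs $O(\log(n)/\gamma)$ times as much as teaching. The dependence on $k$, $n$ and $\gamma$ is optimal, and deterministic algorithms can need exponentially more queries. When the function is drawn from a log-concave prior, no slack is needed. Our algorithm is an efficient reduction from learning to teaching. Without a teacher, we show that near-minimax learning is computationally hard, even for polytopes.

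## 1 Introduction

An interactive learner chooses where to evaluate an unknown function and stops when it has enough information to act. In the realizable setting the function belongs to a known class $\mathcal F$. Many of the classes used in practice are convex sets: norm balls of kernel spaces, Hölder balls, monotone functions, convex functions, and any of these intersected with linear prior knowledge. We would like to know how many evaluations such a class requires and how to choose them.

There is a simple lower bound. A learner that never errs must end up holding observations that prove its answer correct. It therefore pays at least as much as a *teacher*, who knows the function and only has to convince someone else. The general upper bounds are much larger. They use the *extended* teaching dimension, which also charges for refuting functions outside the class, and they multiply it by $\log|\mathcal F|$ or by the logarithm of the inverse prior mass of the true function [1, 3, 4]. For Lipschitz functions in $d$ dimensions this "logarithmic" factor is of order $\epsilon^{-d}$, which is as large as the optimal number of queries. Katz-Samuels, Mason, Jamieson and Nowak [1] asked whether the prior-mass factor can be weakened or removed, and whether efficient, nearly minimax optimal algorithms exist for continuous outputs.

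This paper starts from the question behind both of theirs: *how much more does it cost to find a proof than to be shown one?* For arbitrary classes the ratio can be of order $n$. We show that for every convex class it is of order $\log n$, once a fixed slack in accuracy is allowed, and we determine the dependence on the slack. The size of the class plays no role.

The reason is that the mean of any prior on a convex class is a member of the class, so it has a small teaching set. By Jensen's inequality, that one set is informative on average over the whole prior, and minimax duality then removes the prior. The resulting learner measures progress by counting unresolved arms, so it never has to shrink the version space to a single cell.

## 2 Problem Setup

There are $n$ arms, and we identify a function with its vector of values $f\in[0,1]^n$. We write $f_I$ for its restriction to $I\subset[n]$. The learner knows a nonempty class $\mathcal F\subset[0,1]^n$ containing the true function $f^*$, and querying arm $i$ returns $f^*_i$. Unless stated otherwise, **$\mathcal F$ is compact and convex**. It need not be symmetric, and its members need not be convex functions. Let $H_n=\sum_{i\le n}1/i\le 1+\ln n$.

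For an accuracy $\epsilon\ge0$ we consider three objectives.

- **Estimation (est):** output $\hat f$ with $\|\hat f-f^*\|_\infty\le\epsilon$. The cost is the number of queries.
- **Best arm identification (best):** output a queried arm $j$ that is $\epsilon$-good, meaning $f^*_j\le\min_af^*_a+\epsilon$. The cost is the number of queries. Requiring $j$ to be queried adds at most one.
- **Cumulative loss minimization (loss):** output a queried $\epsilon$-good arm. The cost is the sum of the queried values.

A randomized algorithm is *always correct* if, for every $f^*\in\mathcal F$, it halts with probability one and no value of its random seed produces a wrong answer. For each objective, $\Lambda_\epsilon$ is the infimum over always-correct algorithms of the worst-case expected cost. It is at most the corresponding deterministic minimax cost, which is the benchmark in [1].

For $f\in\mathcal F$, the values on $I$ confine arm $a$ to the interval with endpoints
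$$
L_a(I,f)=\min\{h_a:h\in\mathcal F,\ h_I=f_I\},\qquad U_a(I,f)=\max\{h_a:h\in\mathcal F,\ h_I=f_I\}.
$$
We call $I$ an *$\epsilon$-teaching set* for $g\in\mathcal F$ under the following conditions.

- **Estimation:** $U_a(I,g)-L_a(I,g)\le2\epsilon$ for all $a$.
- **Best arm and loss:** some $j\in I$ has $L_a(I,g)\ge g_j-\epsilon$ for all $a$.

The teaching dimensions $\tau^{\rm est}_\epsilon$ and $\tau^{\rm best}_\epsilon$ are $\max_{g\in\mathcal F}\min_I|I|$, with the minimum over $\epsilon$-teaching sets for $g$. Similarly, $\tau^{\rm loss}_\epsilon=\sup_{g\in\mathcal F}\min_I\sum_{i\in I}g_i$.

The extended teaching dimension $\upsilon_{\epsilon,\delta}$ of [1] is the least $k$ with the following property. For every $g\in\mathbb R^n$ there are a set $I$ of at most $k$ arms and an arm $j$ that is $\epsilon$-good for all $h\in\mathcal F$ with $\|h_I-g_I\|_\infty\le\delta$. Thus $\tau^{\rm best}_\epsilon\le\upsilon_{\epsilon,\delta}+1$ for every $\delta\geq 0$.

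Our contributions are as follows.

- **Estimation:** every convex class satisfies $\tau^{\rm est}_{2\epsilon}\le\Lambda^{\rm est}_{2\epsilon}\le2H_n\tau^{\rm est}_\epsilon$, and logarithmically many batches suffice.
- **Best arm identification and loss minimization:** for $\epsilon+\gamma\le1$, every convex class satisfies $\tau_{\epsilon+\gamma}\le\Lambda_{\epsilon+\gamma}\le 2H_n\tau_\epsilon/\gamma$. The factor $\log(n)/\gamma$ cannot be improved. For best arm identification under a log-concave prior, it becomes $O(\log n)$ with no slack.
- **Computation:** learning reduces efficiently to teaching. Under a standard complexity assumption, no efficient always-correct algorithm is within a polylogarithmic factor of minimax on all polytopes.

## 3 Related Work

Teaching dimension is studied in [2]. For Boolean classes, query complexity lies between the extended teaching dimension and its product with $\log|\mathcal F|$ [3, 4]. Amin, Kearns and Syed [5] prove a similar result for best arm identification using the haystack dimension. The closest work is [1], whose algorithm GRAILS implements volume reduction by sampling from a convex class. All of these upper bounds contain an entropy factor. For unrestricted classes, bandit learnability can be undecidable [6], and it is not characterized by any dimension of finite character [7]. The latter paper also proves computational hardness for a nonconvex class with exponentially many arms.

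**Optimal Recovery:** For convex classes that are also *symmetric*, the zero function is the hardest input, and nonadaptive designs are essentially optimal among deterministic algorithms [8, 9, 10]. See [13] for randomized optimization over such classes. The concavity of the uncertainty interval, which we use, is a classical ingredient of this theory. Without symmetry, adaptivity can help greatly. Novak [11] introduced local widths for this case, and $\tau^{\rm est}$ is their analogue for function values. With arbitrary linear measurements, Krieg, Novak and Ullrich [12] show that $2k-1$ nonadaptive measurements match $k$ adaptive ones up to a factor $27k$ in the error. Our characterization holds for any finite set of permitted measurements and loses only a constant factor in the error. Certified optimization of Lipschitz functions is studied in [14].

**Minimax Duality in Bandits:** Passing to a prior and using its mean is a standard idea in bandit convex optimization [15]. For models whose observation laws are closed under mixtures, it is known that the entropy of the class can be replaced by $\log n$ [16, 17]. Exact observations from a convex class are not closed under mixtures, because a mixture of point masses is not a point mass. Those results also bound regret, whereas we need a proof of correctness. Our contribution is the link to teaching sets, which lower bound the cost of the noiseless problem itself.

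## 4 No Free Lunch for Deterministic Algorithms

Our upper bounds use both convexity and randomization, and neither can be dropped. For convexity, consider the haystack $\{\mathbf 1-e_a:a\in[n]\}$. One value teaches each member, but finding the zero takes $\Omega(n)$ queries.

The need for randomization is less obvious. The greedy algorithm of [5] is deterministic, and so is GRAILS when its probabilities are computed exactly. The next result shows that no such algorithm can avoid a nearly linear overhead, even on convex classes and even relative to the extended teaching dimension.

**Proposition 1.** *For infinitely many $n$ there is a polytope $\mathcal F\subset[0,1]^n$ with $\upsilon_{0,0}=O(\log n)$ such that*

- *every deterministic algorithm needs $\Omega(n/\log n)$ queries in the worst case to find a $1/8$-good arm, and*
- *an always-correct randomized algorithm finds one with $O(\log^2n)$ expected queries.*

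**Techniques:** The class has many sites, and a flow constraint forces a constant fraction of them to hold the address of the only candidate that could beat a known baseline. Any violation of the constraint is visible locally, so the extended teaching dimension is small. A deterministic learner can still be kept away from every useful site by a connectivity adversary, of the kind used for local search and other search problems [24, 25].

## 5 Estimation and Best Arm Identification

Fix a teaching accuracy $\epsilon\ge0$ and a slack $\gamma>0$. Define
$$
\eta=\frac{\gamma}{\epsilon+\gamma}\ \text{ for estimation},\qquad \eta=\frac{\gamma}{1+\epsilon+\gamma}\ \text{ for best arm identification}.
$$
The following is our main result.

**Theorem 1.** *For every compact convex $\mathcal F\subset[0,1]^n$ and each of these two objectives,*
$$
\tau_{\epsilon+\gamma}\ \le\ \Lambda_{\epsilon+\gamma}\ \le\ \frac{H_n}{\eta}\,\tau_\epsilon .
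$$
*The upper bound is attained by an algorithm that queries in batches of at most $\tau_\epsilon$ arms. For every $f^*\in\mathcal F$, it uses more than $t$ batches with probability at most $n(1-\eta)^t$.*

So, up to the stated factor and slack, the best lower bound for a convex class comes from exhibiting one function that is hard to teach. The theorem also limits the value of adaptivity. One batch suffices for symmetric convex classes, and logarithmically many suffice for all convex classes.

**Corollary 1.** *Suppose some always-correct algorithm estimates every member of $\mathcal F$ to accuracy $\epsilon>0$ with at most $k$ expected queries. Then there is an always-correct algorithm for accuracy $2\epsilon$ that, with probability at least $1-\delta$, uses at most $\lceil\log_2(n/\delta)\rceil$ batches of at most $k$ queries.*

For best arm identification at accuracy $2\epsilon$, the overhead is $O(\log(n)/\epsilon)$. One might hope to replace $1/\epsilon$ by $\log(1/\epsilon)$, or the product by a sum. Neither is possible.

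**Theorem 2.** *Let $k\ge1$ and $R\ge2$ be integers, and put $\beta=1/(2R)$. For infinitely many $n$ there is a polytope $\mathcal F\subset[0,1]^n$ such that*
$$
\max\big\{\tau^{\rm best}_0,\ \tau^{\rm est}_{(1-\beta)/2},\ \tau^{\rm loss}_0\big\}\le3k+1
$$
*and*
$$
\min\big\{\Lambda^{\rm best}_{\beta/2},\ \Lambda^{\rm est}_{(1-\beta)/2+\beta/4},\ 2\Lambda^{\rm loss}_{\beta/2}\big\}\ge\frac{k\log_2n}{256\,\beta}.
$$

In these examples $\eta$ is of order $\beta$, so they match Theorem 1 up to a universal constant.

### 5.1 Teaching Oracles

A *$(k,\epsilon)$-teacher* takes a fully specified $g\in\mathcal F$ and returns an $\epsilon$-teaching set for $g$ of size at most $k$. For best arm identification it also returns the arm $j$. Teaching is an offline computation and makes no queries to $f^*$. Every always-correct learner yields a randomized teacher with the same expected cost: run the learner on $g$ and record its queries. We prove the converse.

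Besides the teacher, we use two convex primitives of the kind used in [1].

- **Optimization:** compute $L_a(I,f)$ and $U_a(I,f)$. For polytopes these are linear programs.
- **Sampling:** given a convex function $V$, draw from the density on $\mathcal F$ proportional to $e^{-V}$. Volume is taken in the affine hull of $\mathcal F$. Hit-and-run does this approximately in polynomial time under the usual rounding assumptions [22].

As in [1], we measure efficiency by counting oracle calls.

### 5.2 The Algorithm

A *test* $T$ is a set $I$ for estimation, and a pair $(I,j)$ with $j\in I$ for best arm identification. Its *margin* on arm $a$ is, respectively,
$$
m_{T,a}(f)=\Big(1-\frac{U_a(I,f)-L_a(I,f)}{2(\epsilon+\gamma)}\Big)_+ ,\qquad
m_{T,a}(f)=\frac{\big(L_a(I,f)-f_j+\epsilon+\gamma\big)_+}{1+\epsilon+\gamma}.\tag{1}
$$
The margin depends only on $f_I$, so the learner can evaluate it at $f^*$ after querying $I$. A positive margin *settles* arm $a$. For estimation, its value is then known to accuracy $\epsilon+\gamma$. For best arm identification, it cannot beat a queried arm by more than $\epsilon+\gamma$. For a nonempty set $A$ of unsettled arms, write
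$$
\bar m_{T,A}=\frac1{|A|}\sum_{a\in A}m_{T,a}.
$$

Algorithm 1 builds a list of tests that has a large average margin on *every* member of the class. It repeatedly samples functions on which the current list does poorly, averages them, and asks the teacher about the average. It then runs one random test from the list.

> **Algorithm 1: CHALICE** (Convex Hedging for Active Learning by Imitating CErtificates)
>
> Set $S=\lceil10n\eta^{-1}\ln(10/\eta)\rceil$, $M=\lceil2\eta^{-2}\ln(4Sn2^n)\rceil$ and $A\leftarrow[n]$.
>
> While $A\ne\emptyset$:
> 1. Set $V\leftarrow0$. For $s=1,\dots,S$:
>    - draw $M$ independent samples from the density on $\mathcal F$ proportional to $e^{-V}$;
>    - let $T_s$ be the teacher's answer on their average;
>    - set $V\leftarrow V+\bar m_{T_s,A}$.
> 2. Draw $T$ uniformly from the list $T_1,\dots,T_S$ and query its arms.
> 3. Remove from $A$ every $a$ with $m_{T,a}(f^*)>0$.
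>
> For estimation, return for each arm the midpoint of the interval that settled it. For best arm identification, return the best queried arm.

### 5.3 The Upper Bound

**Theorem 3.** *Given a $(k,\epsilon)$-teacher, Algorithm 1 is always correct at accuracy $\epsilon+\gamma$. For every $f^*\in\mathcal F$, it makes at most $20kH_n/\eta$ queries and $\mathrm{poly}(n,1/\eta)$ oracle calls in expectation. This remains true if each sample has total variation error at most $1/(4MS)$.*

**Comparison to prior work:** The continuous-output guarantee of [1] scales as $\upsilon_{\epsilon,\delta}\log(1/\mathbb P_\pi(S_{f^*}))$, where $S_{f^*}$ is the cell of width $\delta$ containing $f^*$. For any prior $\pi$, the worst case of the second factor is at least the logarithm of the number of nonempty cells. Theorem 1 replaces the first factor by the ordinary teaching dimension and the second by $O(\log(n)/\epsilon)$, at the price of doubling $\epsilon$. For Lipschitz functions on a fine grid in $[0,1]^d$, this reduces the overhead from order $\epsilon^{-d}$ to order $\epsilon^{-1}\log n$. For classes of small entropy and very small $\epsilon$, the bound of [1] can be the better one.

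Efficient teachers exist for some useful families. The next one includes Lipschitz functions in any metric, monotone functions on any partial order, and their intersections with pairwise prior knowledge.

**Proposition 2.** *Let $\mathcal F=\{f\in[0,1]^n:f_a-f_b\le c_{ab}\ \forall a,b\}$. There is a polynomial-time $(H_n\tau^{\rm best}_\epsilon,\epsilon)$-teacher for best arm identification and a polynomial-time $(H_{2n}\tau^{\rm est}_\epsilon,2\epsilon)$-teacher for estimation.*

On every such class, Algorithm 1 therefore reaches accuracy $3\epsilon$ with $O(\Lambda^{\rm est}_\epsilon\log^2n)$ expected queries. In general, however, convex optimization and sampling alone are not enough.

**Theorem 4.** *Fix $\xi\in(0,1)$ and assume $\mathrm{NP}\not\subset\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. Let the input be a polytope $\mathcal F$, given as the projection of an explicit system of linear inequalities. No always-correct algorithm finds a $1/4$-good arm in expected polynomial time with at most $2^{\log^{1-\xi}n}\,\Lambda_0^{\rm best}(\mathcal F)$ expected queries on all such inputs.*

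This gives a negative answer to the continuous-output question of [1], if "nearly minimax" means always correct and within a polylogarithmic factor on every convex class. Theorem 3 shows that offline teaching is the computational obstacle.

### 5.4 Removing the Slack under a Log-Concave Prior

Suppose now that $f^*$ is drawn from a known log-concave prior $\pi$ on $\mathcal F$. Examples are the uniform distribution and a Gaussian process conditioned to lie in $\mathcal F$. A simpler rule then works: *query a teaching set of the current posterior mean, and repeat.* Stop once the queried arms form an $\epsilon$-teaching set for $f^*$, which can be checked from the observations. We assume the teacher is measurable.

**Theorem 5.** *For either objective and any $\epsilon\ge0$, this rule with a $(k,\epsilon)$-teacher never returns a wrong answer at accuracy $\epsilon$. With probability at least $1-\delta$ over $f^*\sim\pi$, it stops within $k\lceil2.2\ln(n/\delta)\rceil$ queries.*

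In particular, it can find the exact best arm with $O(\tau_0^{\rm best}\log(n/\delta))$ queries, whatever the dimension of the prior.

## 6 Cumulative Loss Minimization

The loss of a batch depends on the unknown function, so a batch that is cheap for one member may be expensive for another. However, the loss is linear in the function, so its expectation under a prior equals its value at the mean. The same argument therefore controls loss and progress together.

**Theorem 6.** *For every compact convex $\mathcal F\subset[0,1]^n$, $\epsilon\ge0$ and $\gamma>0$,*
$$
\tau^{\rm loss}_{\epsilon+\gamma}\ \le\ \Lambda^{\rm loss}_{\epsilon+\gamma}\ \le\ \frac{1+\epsilon+\gamma}{\gamma}\,H_n\,\tau^{\rm loss}_\epsilon .
$$

The loss bounds of [1] concern finite output spaces and depend on $\log|\mathcal F|$ or on the smallest prior mass of a cell. Theorem 6 has neither dependence, and its factor is optimal by Theorem 2.

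## 7 Beyond Convex Classes

Many nonconvex classes are unions of relatively few convex sets. Unimodal functions on a path need $n$ pieces, and $s$-sparse linear models with $d$ features need $\binom ds$. For such classes we can count pieces instead of functions.

**Theorem 7.** *If $\mathcal F\subset[0,1]^n$ is a union of $\kappa$ convex sets, then for all $\epsilon\ge0$ and $\delta\in(0,1]$,*
$$
\Lambda^{\rm best}_\epsilon\le\frac{(\upsilon_{\epsilon,\delta}+1)\,H_{\kappa n}}{\delta}.
$$

## 8 Conclusion

On convex classes, always-correct learning reduces to teaching, both in queries and in computation. Three questions remain. Algorithms that may err can be cheaper than teachers, and we do not characterize their complexity. The factor $1/\gamma$ is necessary in general, but it would be useful to know which classes permit $\log(1/\gamma)$. Finally, efficient approximate teachers for constrained kernel classes, or for convex functions on arbitrary pools, would immediately give efficient learners for those classes.

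## A Suboptimality of Deterministic Algorithms

**Proof of Proposition 1.** Let $\ell\ge3$ and $N=2^\ell$. Let $Q=\{0,1\}^\ell$ be the hypercube graph, with its edges oriented arbitrarily. A member of the class is specified by:

- a probability vector $\lambda$ on $Q$;
- numbers $z_{u,b,c}\in[0,\lambda(\{a:a_b=c\})]$ for $u\in Q$, $b\in[\ell]$, $c\in\{0,1\}$, such that $w_u:=z_{u,b,0}+z_{u,b,1}$ does not depend on $b$;
- edge flows $\varphi_e\in[-1,1]$ whose net inflow at each vertex $u$ is $2w_u/N-\mathbb 1\{u=0\}$.

There is a *baseline* arm of value $1/4$, and for each $a\in Q$ a *candidate* arm of value $1-\lambda_a$. There are also *clue* arms of value $1-z_{u,b,c}/2$ and *edge* arms of value $3/4+\varphi_e/4$. Clue and edge arms have values in $[1/2,1]$. The class is a polytope, and $n=\Theta(N\ell)$.

**Step 1: The extended teaching dimension.** Given $g\in\mathbb R^n$, read off $z$ and $\varphi$ from its clue and edge values, and define $w_u$ using $b=1$. If the flow constraint fails at some vertex, then $\ell+2$ arms are inconsistent with every member of the class.

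Otherwise, summing the constraints gives $\sum_uw_u=N/2$, so some $u$ has $w_u\ge1/2$. Reveal its $2\ell$ clue arms. If no member agrees with $g$ on them, we are done. If some member does, then for each $b$ there is $c_b$ with $z_{u,b,c_b}\ge1/4$. Every consistent member then has $\lambda_a\le3/4$ for all $a\ne c=(c_1,\dots,c_\ell)$. Revealing candidate $c$ and the baseline now identifies a best arm.

Thus $\upsilon_{0,0}\le2\ell+2$. Theorem 1 with $\epsilon=0$ and $\gamma=1/8$ gives the randomized bound.

**Step 2: The adversary.** The adversary answers $1$ on all candidate and clue arms. It maintains a component $C$ of the graph of unqueried edges, a vertex $s\in C$, and a simple path from $0$ to $s$ whose other vertices lie outside $C$. Initially $C=Q$ and $s=0$.

Suppose a newly queried edge $e$ splits $C$ into $C'$ and $C''$, with $|C'|\ge|C''|$. If $s\in C''$, extend the path through unqueried edges of $C''$ and then across $e$, and let $s$ be its new endpoint. In either case, replace $C$ by $C'$.

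Every edge query is answered according to the unit flow along the current path. Extensions use only previously unqueried edges, so earlier answers remain valid.

**Step 3: Completing the answers.** Each discarded set $C''$ has at most $N/2$ vertices. By the edge-isoperimetric inequality for the cube [26], it has at least $|C''|$ boundary edges, and all of them have been queried. The discarded sets are disjoint, so after $t$ queries $|C|\ge N-2t$.

If $t\le N/6$, we can therefore choose a set $W\subset C$ of exactly $N/2$ vertices with no queried clue arm. Continue the unit flow from $s$ along a spanning tree of $C$ made of unqueried edges, depositing $2/N$ at each vertex of $W$. The tree and the path share no edge, so all flows lie in $[-1,1]$.

For any unqueried candidate $a^*$, set $\lambda=e_{a^*}$ and $z_{u,b,c}=\mathbb 1\{u\in W,\ c=a^*_b\}$. This member agrees with every answer, and its only $1/8$-good arm is $a^*$. There are at least two choices of $a^*$, so the algorithm cannot yet stop. ∎

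## B Proofs of the Minimax Bounds

Theorems 1, 6 and 7 follow from one lemma. Its first step is the theorem of the alternative of [18], and its second uses the harmonic potential from greedy set cover [19].

**Lemma 1.** *Let $K\subset\mathbb R^n$ be convex. Suppose there are finitely many tests $T$ and $N$ claims $a$, with convex margins $m_{T,a}:K\to[0,1]$ and concave costs $c_T:K\to[c_0,\infty)$, where $c_0>0$. Running $T$ on $f^*$ costs $c_T(f^*)$, reveals all $m_{T,a}(f^*)$, and settles the claims with positive margin. Assume that, for some $k,\eta>0$,*
$$
\text{every } g\in K\text{ has a test }T\text{ with }c_T(g)\le k\text{ and }m_{T,a}(g)\ge\eta\text{ for all }a.\tag{2}
$$
*Then there is a randomized procedure that, for every $f^*\in K$, settles all claims almost surely at expected cost at most $kH_N/\eta$. If all costs equal $k$, it runs more than $t$ tests with probability at most $N(1-\eta)^t$.*

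**Proof. Step 1: One distribution works for every function.** For a nonempty set $A$ of claims, define the convex functions
$$
\psi_T(f)=\bar m_{T,A}(f)-\frac\eta k\,c_T(f).
$$
By their convexity, the set
$$
W=\{v:\text{there is }f\in K\text{ with }v_T\ge\psi_T(f)\text{ for all }T\}
$$
is convex. By (2), it is disjoint from the open negative orthant. Separating the two sets gives a nonzero vector $q\ge0$ with $\langle q,v\rangle\ge0$ on $W$. Normalize it to a distribution $q_A$ on tests. Then
$$
\mathbb E_{T\sim q_A}\,\bar m_{T,A}(f)\ \ge\ \frac\eta k\,\mathbb E_{T\sim q_A}\,c_T(f)\qquad\text{for all }f\in K.\tag{3}
$$

**Step 2: Counting claims.** Let $A_t$ be the set of claims unsettled before round $t$. While it is nonempty, run $T_t\sim q_{A_t}$. Since margins lie in $[0,1]$,
$$
\frac{|A_t|-|A_{t+1}|}{|A_t|}\ge\bar m_{T_t,A_t}(f^*).\tag{4}
$$
The left side is at most $H_{|A_t|}-H_{|A_{t+1}|}$, so its sum over all rounds is at most $H_N$. Apply (3) conditionally on the past and sum over $t$. This bounds the expected total cost by $kH_N/\eta$. Each round costs at least $c_0$, so the procedure halts almost surely.

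If all costs equal $k$, then (3) and (4) give $\mathbb E[|A_{t+1}|\mid A_t]\le(1-\eta)|A_t|$. The tail bound follows from Markov's inequality. ∎

**Lemma 2.** *The margins in (1) are convex on $\mathcal F$ and take values in $[0,1]$. If $T$ is an $\epsilon$-teaching set for $g$ (together with its arm $j$, for best arm identification), then $m_{T,a}(g)\ge\eta$ for all $a$.*

**Proof.** Let $h$ and $h'$ attain $U_a(I,f)$ and $U_a(I,f')$. For $\alpha\in[0,1]$, the function $\alpha h+(1-\alpha)h'$ belongs to $\mathcal F$ and agrees with $\alpha f+(1-\alpha)f'$ on $I$. Hence $U_a(I,\cdot)$ is concave. In the same way, $L_a(I,\cdot)$ is convex.

Each margin is thus the positive part of a convex function, and so is convex. The upper bound of one follows from $U_a\ge L_a$ and $L_a-f_j\le1$. The last assertion follows by substituting the definition of a teaching set into (1). ∎

**Proof of Theorem 1. The lower bound.** Run an always-correct algorithm on $g\in\mathcal F$. Fix a seed on which it halts, and let $I$ be the set of queried arms. Every $h\in\mathcal F$ with $h_I=g_I$ produces the same run, so the output is correct for all such $h$. This makes $I$ a teaching set for $g$ at the algorithm's accuracy. Taking expectations and then the worst $g$ gives $\tau_{\epsilon'}\le\Lambda_{\epsilon'}$ for every $\epsilon'$. The argument applies to all three objectives.

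**The upper bound.** Apply Lemma 1 with $K=\mathcal F$, one claim per arm, and all tests having at most $\tau_\epsilon$ arms. Give every test cost one and take $k=1$. Lemma 2 verifies the hypotheses. The expected number of batches is at most $H_n/\eta$, and the stated tail bound holds.

It remains to check correctness. For estimation, a settled arm has its value in a known interval of length less than $2(\epsilon+\gamma)$, so the midpoint is accurate enough. For best arm identification, a settled arm $a$ satisfies
$$
f^*_a\ge L_a(I,f^*)>f^*_j-\epsilon-\gamma
$$
for some queried $j$. Once all arms are settled, the best queried arm is $(\epsilon+\gamma)$-good. ∎

**Proof of Corollary 1.** The lower bound gives $\tau^{\rm est}_\epsilon\le k$. Apply the upper bound with $\gamma=\epsilon$, so that $\eta=1/2$. ∎

**Proof of Theorem 6.** The lower bound was proved above. For the upper bound, use all tests $T=(I,j)$ with the best-arm margins, and give them the affine costs $c_T(f)=c_0+\sum_{i\in I}f_i$. Condition (2) holds with $k=\tau^{\rm loss}_\epsilon+c_0$. Lemma 1 bounds the expected loss by $(\tau^{\rm loss}_\epsilon+c_0)H_n/\eta$. Let $c_0\to0$. ∎

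**Proof of Theorem 7.** Write $\mathcal F=K_1\cup\dots\cup K_\kappa$. Apply Lemma 1 with $K=[0,1]^n$, unit costs, and the tests $T=(I,j)$ with $j\in I$ and $|I|\le\upsilon_{\epsilon,\delta}+1$. There is one claim for each pair $(r,a)\in[\kappa]\times[n]$, with margin
$$
m_{T,(r,a)}(f)=\inf\{\|f_I-h_I\|_\infty:\ h\in K_r,\ h_a<h_j-\epsilon\}.
$$
If the set is empty, let the margin be one. Otherwise the margin is the distance from $f_I$ to a convex subset of the unit cube, so it is convex and lies in $[0,1]$. The definition of $\upsilon_{\epsilon,\delta}$ gives (2) with $\eta=\delta$.

Choose $r$ with $f^*\in K_r$. A positive margin on $(r,a)$ forces $f^*_a\ge f^*_j-\epsilon$. So when all claims are settled, the best queried arm is $\epsilon$-good. The expected number of tests is at most $H_{\kappa n}/\delta$. ∎

## C Tightness

**Proof of Theorem 2.** Take any $\ell\ge2$ with $2^\ell\ge kR\ell$, and let $N=4^\ell$. The class consists of a baseline arm of value $\beta$ and $k$ independent copies of the following polytope.

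A copy has a probability vector $\lambda$ on $[N]$. It has $2N$ *blocks* $B$, one for each prefix $[1,b]$ and one for each suffix $[b,N]$. Each block carries nonnegative numbers $z_{B,1},\dots,z_{B,R}$ that sum to $\lambda(B)$. Clue arm $(B,v)$ has value $1-z_{B,v}/2$. Candidate arm $a\in[N]$ may have any value in $[1-\lambda_a,1]$.

In total $n=1+kN(2R+1)\le N^2$, so $\ell\ge\frac14\log_2n$.

**Step 1: Teaching.** In each copy, let $b$ be a median of $\lambda$. The blocks $[1,b]$ and $[b,N]$ both have mass at least $1/2$, so each has a clue with $z\ge\beta$. Reveal these two clues and candidate $b$. Every consistent member has $\lambda_a\le1-\beta$ for all $a\ne b$.

Reveal the baseline as well, for a total of $3k+1$ arms. Every unrevealed arm now has its value in $[\beta,1]$. So the best revealed arm is optimal, and all intervals have length at most $1-\beta$. This gives the three teaching bounds.

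**Step 2: A hard distribution.** In each copy, independently draw $a^*$ uniformly from $[N]$ and, for each block, a position $v_B$ uniformly from $[R]$. Set $\lambda=e_{a^*}$ and $z_{B,v}=\mathbb 1\{a^*\in B,\ v=v_B\}$. Give every candidate the value one.

Changing only the value of $a^*$ to zero produces another member of the class. No answer at the stated accuracies is correct for both members. An always-correct algorithm must therefore query $a^*$ in every copy.

Fix one copy, and condition on the seed and on the other copies. We may assume no arm is queried twice. Call a query to $(B,v_B)$ a *hit*. Let $t=\lfloor R\ell/16\rfloor$, and let $X$ count the hits among the first $t$ queries to this copy.

**Step 3: Hits are rare.** Condition on $a^*$ and on which earlier queries were hits. The $r$th query to a block is then a hit with probability at most $1/(R-r+1)$. This is at most $2/R$ when $r\le R/2$, so such queries contribute at most $2t/R$ expected hits. At most $2t/R$ blocks receive more than $R/2$ queries, and each contains at most one hit. Hence $\mathbb EX\le4t/R$, and $\mathbb P(X>\ell)\le1/4$.

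**Step 4: Few hits reveal little.** Now condition on all the positions $v_B$. Every answer in this copy equals one except possibly at hits, and each hit has two possible answers. Consider the first $t$ queries of all runs with $X\le\ell$. They follow at most $2^\ell$ answer sequences, so together they contain at most $2^\ell t$ distinct candidates. Therefore
$$
\mathbb P(a^*\text{ is among the first }t\text{ queries})\le\frac14+\frac{2^\ell t}{4^\ell}\le\frac12 .
$$

Each copy thus receives at least $(t+1)/2\ge R\ell/32$ queries in expectation. Summing over the copies gives $kR\ell/32\ge k\log_2(n)/(256\beta)$. Each of these queries incurs loss at least $1/2$. ∎

## D Proofs for the Algorithms

**Proof of Theorem 3.** Correctness follows as in Theorem 1. To bound the cost, we show that the inner loop approximately solves the game in Lemma 1. It does so by exponential weights [20], which we analyze with the volume argument of [21].

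Fix one iteration of the outer loop. Write $\bar m_T=\bar m_{T,A}$ and $V_s=\sum_{r<s}\bar m_{T_r}$. Let $Z_s$ be the average of $e^{-V_s}$ under the uniform distribution on $\mathcal F$, and let $P_s$ be the distribution with density proportional to $e^{-V_s}$. By Lemma 2, $V_s$ is convex, so the sampling primitive applies. One evaluation of $V_s$ takes at most $2nS$ optimization calls.

**Step 1: The teacher's test works on average.** Let $f^1,\dots,f^M$ be the samples at step $s$. Their average $g$ belongs to $\mathcal F$. By Jensen's inequality and Lemma 2,
$$
\frac1M\sum_{i=1}^M\bar m_{T_s}(f^i)\ge\bar m_{T_s}(g)\ge\eta .
$$
For a fixed test, Hoeffding's inequality says that the sample mean of $\bar m_T$ exceeds its mean under $P_s$ by more than $\eta/2$ with probability at most $e^{-M\eta^2/2}$. There are at most $n2^n$ tests and $S$ steps, so the probability that this ever happens is at most $1/4$. Sampling errors add at most another $1/4$. With probability at least $1/2$, therefore,
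$$
\mathbb E_{f\sim P_s}\bar m_{T_s}(f)\ge\eta/2\qquad\text{for all }s\le S.\tag{5}
$$

**Step 2: The list works everywhere.** Assume (5). Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$,
$$
Z_{s+1}/Z_s=\mathbb E_{P_s}e^{-\bar m_{T_s}}\le e^{-0.3\eta}.
$$
Hence $Z_{S+1}\le e^{-0.3\eta S}$.

Fix any $f\in\mathcal F$ and put $\alpha=\eta/10$. The set $(1-\alpha)f+\alpha\mathcal F$ lies in $\mathcal F$ and has relative volume at least $\alpha^n$. On this set $V_{S+1}\le V_{S+1}(f)+\alpha S$, because $V_{S+1}$ is convex and takes values in $[0,S]$. Thus $Z_{S+1}\ge\alpha^ne^{-V_{S+1}(f)-\alpha S}$. Combining the two bounds gives
$$
\frac1S\sum_{s=1}^S\bar m_{T_s}(f)\ \ge\ 0.3\eta-\alpha-\frac{n\ln(1/\alpha)}S\ \ge\ \frac\eta{10}.
$$

**Step 3: Counting batches.** Take $f=f^*$ and use (4). Conditionally on the past, each batch settles an expected fraction at least $\eta/20$ of the remaining arms. These fractions sum to at most $H_n$, so the expected number of batches is at most $20H_n/\eta$. Each batch uses at most $k$ queries, $S$ teacher calls and $MS$ samples. ∎

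**Proof of Proposition 2.** Add a coordinate $f_0=0$ and write the bounds $0\le f_a\le1$ as difference constraints. Let $d_{ab}$ be the shortest-path closure of all the constraints, so that $f_a-f_b\le d_{ab}$. For $g\in\mathcal F$,
$$
L_a(I,g)=\max_{i\in I\cup\{0\}}(g_i-d_{ia}),\qquad U_a(I,g)=\min_{i\in I\cup\{0\}}(g_i+d_{ai}).
$$
Indeed, each right side is a valid bound. As a function of $a$, it also satisfies the constraints by the triangle inequality and agrees with $g$ on $I\cup\{0\}$, so the bound is attained.

For fixed $j$, meeting the $n$ conditions $L_a(I,g)\ge g_j-\epsilon$ is therefore a set cover problem. Run the greedy algorithm [19] for each $j$ and keep the smallest feasible answer. It has at most $H_n\tau^{\rm best}_\epsilon$ arms, including $j$.

For estimation, consider the $2n$ conditions $L_a(I,g)\ge g_a-2\epsilon$ and $U_a(I,g)\le g_a+2\epsilon$. They also form a set cover problem. Every $\epsilon$-teaching set meets them, and every set that meets them is a $2\epsilon$-teaching set. Greedy finds one of size at most $H_{2n}\tau^{\rm est}_\epsilon$. ∎

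**Proof of Theorem 5.** The stopping rule guarantees correctness. We use Grünbaum's inequality in the following form [23, Lemma 5.12]: under a log-concave density, every halfspace containing the mean has probability at least $1/e$.

Restricting a log-concave density to an affine subspace preserves log-concavity. By induction on the batches, the posterior is almost surely a log-concave distribution on $\mathcal F$. Let $g\in\mathcal F$ be its mean, let $E$ be the affine hull of its support, and let $I$ or $(I,j)$ be the teacher's answer on $g$.

Fix an arm $a$. According to the objective, define
$$
D_a=\{f\in\mathcal F:U_a(I,f)-L_a(I,f)>2\epsilon\}\quad\text{or}\quad D_a=\{f\in\mathcal F:L_a(I,f)<f_j-\epsilon\}.
$$
This set is convex by the proof of Lemma 2, and it does not contain $g$. If $D_a\cap E$ is nonempty, it lies in a closed halfspace of $E$ whose boundary passes through $g$. That boundary has posterior probability zero. So in all cases $D_a$ has posterior probability at most $1-1/e$.

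The probability that $f^*$ lies in the current set $D_a$ in each of the first $t$ batches is thus at most $(1-1/e)^t$. If every arm escapes in some batch, the union of the batches is an $\epsilon$-teaching set for $f^*$, since further queries only shrink the intervals. The rule therefore continues beyond $t$ batches with probability at most $n(1-1/e)^t$. This is at most $\delta$ for $t\ge2.2\ln(n/\delta)$. ∎

## E Computational Hardness

We use the following result of Foster, Karloff and Thaler [27, Proposition 6]. Under the assumption of Theorem 4, there are a polynomial $m(p)$, a function $k(p)$, and a gap $\sigma(p)=2^{\Omega(\log^{1-\xi/2}p)}$ such that no randomized polynomial-time algorithm distinguishes these two cases for a matrix $B\in\{0,1\}^{m\times p}$:

1. Some $x\in\{0,1\}^p$ with at most $k$ nonzero entries satisfies $Bx=\mathbf 1$.
2. Every $x\in\mathbb R^p$ with $\|Bx-\mathbf 1\|_2\le1$ has at least $k\sigma$ nonzero entries.

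**Proof of Theorem 4.** We may assume that $k\le p$ and that $p$ is large. Choose $\ell$ with $p^2\le2^\ell<2p^2$. A member of the class is specified by a probability vector $\lambda$ on $\{-1,1\}^\ell$ and vectors $\theta_1,\dots,\theta_\ell\in[-1,1]^m$ satisfying
$$
\langle\mathbf 1,\theta_b\rangle=\sum_a\lambda_aa_b\qquad(b\in[\ell]).
$$
There is a baseline arm of value $1/2$. Candidate $a\in\{-1,1\}^\ell$ may have any value in $[1-\lambda_a,1]$. For each $b$ and each column $B_i$, there is a clue arm of value $3/4+\langle B_i,\theta_b\rangle/(4m)\in[1/2,1]$. This description has polynomial size, and $n=O(p^2)$.

Let $g$ be the member with $\lambda$ uniform, all $\theta_b=0$, and all candidate values equal to one. Put $t=30k\ell\,2^{\log^{1-\xi}n}$. For large $p$ we have $t<k\sigma$ and $t<2^\ell$.

**Case 1.** Querying the clues in the support of $x$, for every $b$, reveals all the means $\sum_a\lambda_aa_b$. A candidate can beat the baseline only if $\lambda_a>1/2$, and then its coordinates are the signs of these means. Two further queries find a best arm. Hence $\Lambda^{\rm best}_0\le k\ell+2\le3k\ell$.

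**Case 2.** Any set of at most $t$ arms misses some candidate $a^*$. For each $b$, let $r_b$ be the component of $\mathbf 1$ orthogonal to the columns queried with index $b$. There are fewer than $k\sigma$ such columns, so $\|r_b\|_2>1$.

The vector $\theta_b=a^*_b\,r_b/\|r_b\|_2^2$ lies in $[-1,1]^m$, is orthogonal to those columns, and satisfies $\langle\mathbf 1,\theta_b\rangle=a_b^*$. Take these vectors with $\lambda=e_{a^*}$, and give value zero to $a^*$ and value one to the other candidates. This member agrees with $g$ on the queried arms, and none of those arms is $1/4$-good for it. So no always-correct algorithm halts on $g$ within $t$ queries.

**Distinguishing the cases.** Suppose the algorithm in the theorem exists. Run it on $g$ for ten times its expected time bound, and report Case 1 if it halts within $t$ queries. By Markov's inequality this happens with probability at least $4/5$ in Case 1. It never happens in Case 2. This contradicts the cited result. ∎
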